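\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Ahat}{\widehat{A}}
\newcommand{\Astar}{A_\star}
\newcommand{\lmin}{\lambda_{\min}}

\title{A Short Proof of the Guarantee for\\ Active Nonlinear System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mania, Jordan, and Recht showed that a nonlinear system whose transitions are linear in $k$ known features can be identified at a parametric rate by repeatedly planning, tracking, and refitting. We give a short, self-contained proof for the same algorithm. The hardest step of the original analysis, the growth of the smallest eigenvalue of the design matrix, becomes a single telescoping sum. The error bound printed in the 2020 paper omits a factor $\sqrt{k}$ that its own argument produces, and we show by example that it is false as stated. We prove it with that factor restored and a shorter burn-in. We also prove it without the factor for trajectories of length exponential in $k$, a restriction that the example shows to be necessary.
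\end{abstract}

\section{Introduction}

A nonlinear system reveals its parameters only in the regions it visits, and random inputs may take exponentially long to reach some of them. Mania, Jordan, and Recht \cite{mjr} addressed this difficulty for systems of the form
\begin{align}
\label{eq:system}
x_{t+1}=\Astar\phi(x_t,u_t)+w_t .
\end{align}
Here $x_t\in\RR^d$ is the state, $u_t\in\RR^p$ the input, $w_t$ the noise, $\phi$ a known map into $\RR^k$, and $\Astar$ an unknown matrix. Their method uses its current model to plan a path toward a poorly explored feature direction, follows the path with feedback, and then refits the model. Its guarantee has the following form.

\begin{thm*}[Informal]
With high probability and up to logarithmic factors, the ordinary least squares (OLS) estimate returned by the method satisfies
\begin{align*}
\norm{\Ahat-\Astar}\lesssim\frac{\text{noise level}}{\text{controllability}}\sqrt{\frac{k(d+k)\times\text{planning horizon}}{\text{trajectory length}}}.
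\end{align*}
\end{thm*}

The main obstacle is that a measurement aligned with the least explored direction need not raise the smallest eigenvalue of the design matrix $V$ at all. The original proof overcomes this with the secular equation for rank-one updates and an induction on partial sums of eigenvalues. A second argument, which also follows the eigenvalues one by one, counts the iterations that meet large uncertainty. We keep the outline of \cite{mjr} and replace both arguments.

\begin{itemize}
\item Let $\lambda$ be the smallest eigenvalue of the \emph{final} design matrix. The potential $\tr(V+\lambda I)^{-1}$ is at most $k/\lambda$, and each aligned measurement of small uncertainty lowers it by order $1/\lambda^2$. Hence there are only $O(k\lambda)$ such measurements.
\item Measurements of large uncertainty are counted by a standard determinant bound.
\item A single induction shows that every iteration yields a measurement of one of these two kinds.
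\end{itemize}

The confidence bound for OLS, which \cite{mjr} imports from earlier work, follows from the same rank-one identities as the two counts, so we prove it too. No result of \cite{mjr} is assumed.

Our statement differs from the printed one by a factor $\sqrt{k}$, unless the trajectory is very long. Section~\ref{sec:compare} locates the step where this factor was dropped and gives a counterexample to the printed statement.

Sections~\ref{sec:assumptions} and~\ref{sec:main} give the assumptions, the algorithm, and the theorem. Section~\ref{sec:ols} treats least squares and Section~\ref{sec:proof} proves the theorem. Sections~\ref{sec:related} and~\ref{sec:discussion} cover earlier work and remaining questions.

\textbf{Notation:} We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\BB_r$ for the closed ball of radius $r$ about $0$ in $\RR^p$. We set $\phi_t=\phi(x_t,u_t)$ and
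\begin{align*}
V_t=\sum_{j<t}\phi_j\phi_j^\top,\qquad \Ahat_t=\Big(\sum_{j<t}x_{j+1}\phi_j^\top\Big)V_t^{-1}.
\end{align*}
For a $k\times k$ matrix $M\succ0$, a vector $z$, and $q=z^\top M^{-1}z$, we use the Sherman--Morrison formula, the matrix determinant lemma, and the AM--GM inequality:
\begin{gather}
(M+zz^\top)^{-1}=M^{-1}-\frac{M^{-1}zz^\top M^{-1}}{1+q},\label{eq:sm}\\
\det(M+zz^\top)=(1+q)\det M,\qquad \det M\le(\tr M/k)^k.\label{eq:det}
\end{gather}

\section{Assumptions}
\label{sec:assumptions}

We restate the six assumptions of \cite{mjr}. The first two concern the features.

\begin{assumption}
\label{as:lip}
The feature map is $L$-Lipschitz on its domain $\RR^d\times\BB_{r_u}$.
\end{assumption}

\begin{assumption}
\label{as:bounded}
All feature vectors have norm at most $b_\phi$.
\end{assumption}

The next two say that feedback can limit the growth of a deviation, and that every feature direction can be excited.

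\begin{assumption}
\label{as:control}
For some $\gamma>0$ and $0<b_u\le r_u$, the following holds. Given $x,x'\in\RR^d$ and $u'\in\BB_{b_u}$, some $u\in\BB_{r_u}$ satisfies
\begin{align*}
\norm{\Astar(\phi(x,u)-\phi(x',u'))}\le\gamma\norm{x-x'}.
\end{align*}
When $u'\in\BB_{b_u/2}$, one can take $u\in\BB_{b_u}$.
\end{assumption}

\begin{assumption}
\label{as:reach}
For some $\alpha>0$ and integer $H\ge1$, the following holds. Given a state $\tilde x_0$ and a unit vector $v\in\RR^k$, there are $r\le H$ and inputs $\tilde u_0,\dots,\tilde u_r\in\BB_{b_u/2}$ whose noiseless trajectory $\tilde x_{j+1}=\Astar\phi(\tilde x_j,\tilde u_j)$ satisfies $|\langle\phi(\tilde x_r,\tilde u_r),v\rangle|\ge\alpha$.
\end{assumption}

In particular $\alpha\le b_\phi$. Put $\Gamma=1+\gamma+\dots+\gamma^{H-1}$. Inputs are chosen causally, and $\mathcal F_t$ denotes the history up to and including the choice of $u_t$.

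\begin{assumption}
\label{as:noise}
The noise $w_t$ is centered and independent of $\mathcal F_t$. Almost surely $\norm{w_t}\le b_w$, where $b_w\le\alpha/(c_1L\Gamma)$ for a universal constant $c_1>2$.
\end{assumption}

The method starts from $t_0$ recorded transitions. For a sampling budget $T$ and a failure probability $\delta\in(0,1)$, let
\begin{align*}
\tau=\max\{T,t_0,H+1\},\qquad
\ell=d+k\log(b_\phi^2\tau)+\log\frac{\pi^2\tau^2}{6\delta}.
\end{align*}
As in \cite{mjr}, the quantity $\ell$ is understood to be positive.

\begin{assumption}
\label{as:initial}
The initial trajectory is generated by \eqref{eq:system} and satisfies $\lmin(V_{t_0})\ge1+c_2b_w^2L^2\Gamma^2\ell$, for a large enough universal constant $c_2$.
\end{assumption}

\section{Main Result}
\label{sec:main}

\begin{algo}[\cite{mjr}]
\label{alg}
The method takes a threshold $\beta>0$ and starts at $t=t_0$. While $t\le t_0+T$, it performs the following iteration.
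\begin{enumerate}
\item \emph{Estimate.} Set $V=V_t$ and $\Ahat=\Ahat_t$, and let $v$ be a unit eigenvector for $\lmin(V)$. These stay fixed during the iteration.
\item \emph{Plan.} Find $r\le H$ and $u_0^R,\dots,u_r^R\in\BB_{b_u}$ such that the reference trajectory given by $x_0^R=x_t$, $\phi_j^R=\phi(x_j^R,u_j^R)$, and $x_{j+1}^R=\Ahat\phi_j^R$ satisfies
\begin{align*}
|\langle\phi_r^R,v\rangle|\ge\alpha/2\quad\text{or}\quad(\phi_r^R)^\top V^{-1}\phi_r^R\ge\beta.
\end{align*}
\item \emph{Track.} For $j=0,\dots,r$, apply one input and advance $t$, using the first rule that fits:
\begin{enumerate}
\item If $\max_{u\in\BB_{r_u}}\phi(x_t,u)^\top V^{-1}\phi(x_t,u)\ge\beta$, apply a maximizer and end the iteration.
\item If $j<r$, apply a minimizer of $\norm{\Ahat(\phi(x_t,u)-\phi_j^R)}$ over $u\in\BB_{r_u}$.
\item If $j=r$, apply $u_r^R$.
\end{enumerate}
\end{enumerate}
The output is the OLS estimate computed from all the data.
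\end{algo}

Given $c_1>2$, fix any constant $c_4\in(0,1]$ with $c_4<(c_1-2)^2/256$, and let
\begin{align}
\label{eq:constants}
\eta=1+8\sqrt{c_4},\quad \kappa=\frac12-\frac{\eta}{c_1}>0,\quad
c_2\ge\frac{64\eta^2}{c_4},\quad c_5=\frac9\kappa,\quad c_6=\frac{103}{\kappa^2}.
\end{align}

\begin{thm}
\label{thm:main}
Let Assumptions~\ref{as:lip}--\ref{as:initial} hold, and set
\begin{align*}
\beta=\frac{c_4}{\ell},\qquad a=\log(1+\beta/2),\qquad
N_e=\left\lceil\frac{2k}{a}\log\frac{2kb_\phi^2}{a}\right\rceil.
\end{align*}
Suppose $T>HN_e$. With probability at least $1-\delta$, every planning problem in Algorithm~\ref{alg} is feasible and the output satisfies
\begin{align}
\label{eq:main}
\norm{\Ahat-\Astar}\le c_5\frac{b_w}{\alpha}\sqrt{\frac{k\,\ell}{T/H-N_e}}.
\end{align}
If in addition $T\ge\max\{t_0,H+1,2HN_e\}$ and $b_\phi^2T\ge4\delta^{-2}(c_6Hb_\phi^2/\alpha^2)^k$, the bound improves to
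\begin{align}
\label{eq:printed}
\norm{\Ahat-\Astar}\le c_5\frac{b_w}{\alpha}\sqrt{\frac{\ell}{T/H-N_e}}.
\end{align}
\end{thm}

\subsection{Comparison with the original statement}
\label{sec:compare}

We refer to the June 2020 version of \cite{mjr} and make no claim about the wording of the journal version. Its Theorem~1 asserts \eqref{eq:printed} whenever $T\ge32kb_\phi^2H/\alpha^2+HN_e$.\footnote{The error bound there has $T$ rather than $T^2$ in the last logarithm, which affects only $c_5$.} Its Proposition~3, applied to $K$ measurements with alignment $\alpha/4$, gives an eigenvalue bound with leading term $\alpha^2K/(32k)$. The last display of the proof uses $\alpha^2K/32$ instead. With the $k$ kept, that argument leads to \eqref{eq:main} after an extra burn-in of order $k^2b_\phi^2H/\alpha^2$, which Theorem~\ref{thm:main} does not need. No other argument can recover the printed statement, as the following example shows.

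\begin{example}
\label{ex}
Take $d=1$, $p=k$, $\phi(x,u)=u$, and any $\Astar$. Let $w_t$ be independent uniform signs multiplied by $b_w=1/(2c_1)$. Assumptions~\ref{as:lip}--\ref{as:noise} hold with $\alpha=1/2$ and $r_u=b_u=b_\phi=L=\gamma=H=1$. Fix $\delta=1/20$, and let $k\to\infty$ with $T\ge k^3$ and $\log T=o(k)$.

Applying each standard basis vector $O(k\log T)$ times fulfills Assumption~\ref{as:initial} with $t_0=o(T)$. Moreover $\ell=O(k\log T)$ and $N_e=O(k^2\log^2T)=o(T)$. So the burn-in condition of \cite{mjr} holds, and the right side of \eqref{eq:printed} is $o(b_wk/\sqrt T)$.

When $V$ is diagonal, we may take $v$ to be the first least-used basis vector, and the planner may return $r=0$ and $u_0^R=v$. The input $v$ is then valid under both rule (a) and rule (c), and it keeps $V$ diagonal. In this execution the $i$th basis vector is used a deterministic number $n_i$ of times, with $\sum_in_i\le2T$. The entries of $\Ahat-\Astar$ are independent, the $i$th being an average of $n_i$ noise variables. Hence $Q=\norm{\Ahat-\Astar}^2$ satisfies
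\begin{align*}
\EE Q=b_w^2\sum_{i=1}^k\frac1{n_i}\ge\frac{b_w^2k^2}{2T},\qquad \EE Q^2\le3(\EE Q)^2.
\end{align*}
The Paley--Zygmund inequality gives $\mathbb P(Q\ge\EE Q/2)\ge(\EE Q)^2/(4\EE Q^2)\ge1/12$. Thus the error is at least $b_wk/(2\sqrt T)$ with probability greater than $\delta$. This contradicts \eqref{eq:printed} for large $k$, whatever the universal constants are. \hfill$\square$
\end{example}

The remaining differences are conventions. First, \cite{mjr} applies its OLS bound to as many as $t_0+T+H+1$ samples but writes $T$ in the logarithms. We write $\tau$, which equals $T$ once $T\ge t_0$ and $T>H$. Second, \cite{mjr} requires $c_4\le(c_1-2)^2/(36c_3^2)$, where $c_3$ is the unspecified constant in its OLS bound and can be enlarged freely. For $c_3\ge\max\{3,c_1/6\}$, this implies our condition on $c_4$.

\section{A Guarantee for Least Squares}
\label{sec:ols}

We use two classical facts. Hoeffding's lemma says that $\EE e^X\le e^{c^2/2}$ if $\EE X=0$ and $|X|\le c$. Ville's inequality says that a nonnegative supermartingale started at $1$ ever reaches a level $y$ with probability at most $1/y$.

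\begin{prop}
\label{prop:ols}
Let Assumptions~\ref{as:bounded} and~\ref{as:noise} hold and fix $s>0$. With probability at least $1-\delta/2$, for every $t$ with $V_t\succeq sI$,
\begin{align*}
\norm{(\Ahat_t-\Astar)V_t^{1/2}}^2\le2b_w^2\left[k\log\Big(1+\frac{tb_\phi^2}{ks}\Big)+2\log\frac2\delta\right].
\end{align*}
\end{prop}

\begin{proof}
We may assume $b_w>0$. Let $M_t=sI+V_t$, $S_t=\sum_{j<t}w_j\phi_j^\top$, and $Z_t=\tr(S_tM_t^{-1}S_t^\top)$. The quantities $q=\phi_t^\top M_t^{-1}\phi_t$ and $g=S_tM_t^{-1}\phi_t$ are $\mathcal F_t$-measurable, and \eqref{eq:sm} gives
\begin{align*}
Z_{t+1}-Z_t=2\langle w_t,g\rangle+q\norm{w_t}^2-\frac{\norm{g+qw_t}^2}{1+q}
=\frac{2\langle w_t,g\rangle-\norm g^2+q\norm{w_t}^2}{1+q}.
\end{align*}
By Hoeffding's lemma and the inequality $q/(1+q)\le\log(1+q)$,
\begin{align*}
\EE\Big[e^{(Z_{t+1}-Z_t)/(2b_w^2)}\,\Big|\,\mathcal F_t\Big]
\le\exp\Big(\frac{\norm g^2}{2b_w^2(1+q)^2}-\frac{\norm g^2}{2b_w^2(1+q)}+\frac{q}{2(1+q)}\Big)\le\sqrt{1+q}.
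\end{align*}
So by \eqref{eq:det}, the process $e^{Z_t/(2b_w^2)}\det(M_t/s)^{-1/2}$ is a supermartingale started at $1$. With probability at least $1-\delta/2$ it stays below $2/\delta$, that is, $Z_t\le b_w^2[\log\det(M_t/s)+2\log(2/\delta)]$ for all $t$. By \eqref{eq:det}, the determinant is at most $(1+tb_\phi^2/(ks))^k$. Finally, $V_t\succeq sI$ implies $V_t^{-1}\preceq2M_t^{-1}$, whence $\norm{(\Ahat_t-\Astar)V_t^{1/2}}^2=\norm{S_tV_t^{-1/2}}^2\le2Z_t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Part~1 shows that a plan always exists. Part~2 shows that each iteration records an uncertain or an aligned feature vector, and that the first outcome is rare. Part~3 turns the aligned vectors into an eigenvalue bound.

We first collect the estimates that the three parts share. Assumption~\ref{as:initial} gives $k\le\tr V_{t_0}\le b_\phi^2\tau$, so $\ell\ge1$ and $\beta\le1$. The algorithm ends by time $t_0+T+H+1\le3\tau$, and
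\begin{align*}
k\log(1+3\tau b_\phi^2/k)\le k\log(b_\phi^2\tau)+k\log(4/k)\le k\log(b_\phi^2\tau)+2.
\end{align*}
Since $d\ge1$ and $\tau\ge2$, the bracket in Proposition~\ref{prop:ols} with $s=1$ is at most $2\ell$ throughout the run.\footnote{To define the process at all times, set the inputs to zero once the algorithm ends or fails to find a plan.} Thus, with probability at least $1-\delta/2$,
\begin{align}
\label{eq:event}
\norm{(\Ahat_t-\Astar)V_t^{1/2}}\le2b_w\sqrt\ell\qquad\text{for all }t_0\le t\le3\tau.
\end{align}
We work on this event for the rest of the section.

Within an iteration, we measure uncertainty by the norm $\norm z_*=\sqrt{z^\top V^{-1}z/\beta}$, so that the algorithm's threshold reads $\norm z_*\ge1$. Put $\varepsilon=2\sqrt{c_4}\,b_w$ and $\rho=L\Gamma(b_w+4\varepsilon)=\eta L\Gamma b_w$. Then
\begin{align}
\label{eq:facts}
\norm{(\Ahat-\Astar)z}\le\varepsilon\norm z_*,\qquad
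\rho\le\frac\alpha2-\kappa\alpha,\qquad
\norm z\le\rho\ \Longrightarrow\ \norm z_*\le\frac18.
\end{align}
The first fact follows from \eqref{eq:event} and the second from Assumption~\ref{as:noise}. The third holds because $\beta\lmin(V)\ge c_2c_4(L\Gamma b_w)^2\ge64\rho^2$, by Assumption~\ref{as:initial} and \eqref{eq:constants}.

\subsection*{Part 1: a plan exists.}

Take the trajectory $(\tilde x_j,\tilde u_j)_{j\le r}$ that Assumption~\ref{as:reach} provides for the current state and the vector $v$, and call its features $\tilde\phi_j$. We build a reference trajectory from $x_0^R=\tilde x_0$. For $j<r$, use Assumption~\ref{as:control} to choose $u_j^R\in\BB_{b_u}$ with $\norm{\Astar(\phi_j^R-\tilde\phi_j)}\le\gamma\norm{x_j^R-\tilde x_j}$. Set $u_r^R=\tilde u_r$.

If $\norm{\phi_j^R}_*\ge1$ for some $j$, stopping at $j$ gives a valid plan. Otherwise \eqref{eq:facts} gives
\begin{align*}
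\norm{x_{j+1}^R-\tilde x_{j+1}}\le\norm{\Astar(\phi_j^R-\tilde\phi_j)}+\norm{(\Ahat-\Astar)\phi_j^R}\le\gamma\norm{x_j^R-\tilde x_j}+\varepsilon.
\end{align*}
Therefore $\norm{\phi_r^R-\tilde\phi_r}\le L\Gamma\varepsilon\le\rho\le\alpha/2$. It follows that $|\langle\phi_r^R,v\rangle|\ge\alpha/2$, and the plan is again valid.

\subsection*{Part 2: every iteration records a useful feature vector.}

We claim that, whichever valid plan is chosen, the iteration records a feature vector $z$ that is
\begin{align*}
\text{\emph{uncertain}: }\ \norm z_*\ge7/8,\qquad\text{or}\qquad
\text{\emph{aligned}: }\ \norm z_*\le1\ \text{ and }\ |\langle z,v\rangle|\ge\kappa\alpha.
\end{align*}
This is clear if rule (a) is used, so suppose it is not. Counting time from the start of the iteration, we then have $\norm{\phi(x_j,u)}_*<1$ for all $j\le r$ and all $u\in\BB_{r_u}$.

We show by induction that $\Delta_j=\norm{x_j-x_j^R}$ is at most $(b_w+4\varepsilon)\sum_{i<j}\gamma^i$ for $j\le r$. We have $\Delta_0=0$. If the bound holds at some $j<r$, then $\phi_j^R$ lies within distance $L\Delta_j\le\rho$ of $\phi(x_j,u_j^R)$, so $\norm{\phi_j^R}_*\le9/8$ by \eqref{eq:facts}. Assumption~\ref{as:control} supplies a vector $\psi=\phi(x_j,u)$ with $\norm{\Astar(\psi-\phi_j^R)}\le\gamma\Delta_j$, and $\norm{\psi-\phi_j^R}_*\le3$ by the triangle inequality. Since rule (b) picks a minimizer,
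\begin{align*}
\Delta_{j+1}&\le\norm{w_j}+\norm{(\Astar-\Ahat)\phi_j}+\norm{\Ahat(\phi_j-\phi_j^R)}\\
&\le b_w+\varepsilon+\norm{\Ahat(\psi-\phi_j^R)}
\ \le\ b_w+\varepsilon+\gamma\Delta_j+3\varepsilon.
\end{align*}
This completes the induction.

The last input is $u_r^R$, so $\norm{\phi_r-\phi_r^R}\le\rho$. By \eqref{eq:facts}, the vector $\phi_r$ is uncertain if the plan has $\norm{\phi_r^R}_*\ge1$, and aligned if it has $|\langle\phi_r^R,v\rangle|\ge\alpha/2$. This proves the claim.

The following standard count is proved in Appendix~\ref{app:count}.

\begin{prop}
\label{prop:count}
Let $0<\beta\le1$ and $n\ge1$, and let $z_1,\dots,z_n\in\RR^k$ have norm at most $b_\phi$. Put $G_i=I+\sum_{j\le i}z_jz_j^\top$. If $z_i^\top G_{i-1}^{-1}z_i\ge3\beta/4$ for every $i$, then $n\le N_e/2$.
\end{prop}

Select one uncertain vector from each iteration that records one, and call these $z_1,\dots,z_n$ in order. Because $V_{t_0}\succeq I$, the iteration that records $z_i$ has $V\succeq G_{i-1}$. As $(7/8)^2\ge3/4$, the proposition gives $n\le N_e^+/2$, where $N_e^+=\max\{N_e,0\}$. Each iteration takes at most $H+1\le2H$ steps. Hence the number $m$ of iterations that record an aligned vector satisfies
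\begin{align}
\label{eq:m}
m\ge\tfrac12\left(T/H-N_e^+\right).
\end{align}

\subsection*{Part 3: aligned vectors raise the smallest eigenvalue.}

\begin{prop}
\label{prop:growth}
Let $W_0,\dots,W_m$ be positive definite $k\times k$ matrices and let $\theta>0$. Suppose that for each $i<m$ there are a vector $z_i$ and a unit eigenvector $v_i$ for $\lmin(W_i)$ such that
\begin{align*}
W_{i+1}\succeq W_i+z_iz_i^\top,\qquad z_i^\top W_i^{-1}z_i\le1,\qquad|\langle z_i,v_i\rangle|\ge\theta.
\end{align*}
Then $\lmin(W_m)\ge\theta^2m/(8k)$.
\end{prop}

\begin{proof}
Let $\lambda=\lmin(W_m)$ and $R_i=(W_i+\lambda I)^{-1}$. Since $\lmin(W_i)\le\lambda$, the vector $v_i$ is an eigenvector of $R_i$ with eigenvalue at least $1/(2\lambda)$. Hence $\norm{R_iz_i}\ge|\langle z_i,R_iv_i\rangle|\ge\theta/(2\lambda)$. By \eqref{eq:sm} and the fact that inversion reverses the order $\preceq$,
\begin{align*}
\tr R_i-\tr R_{i+1}\ge\frac{\norm{R_iz_i}^2}{1+z_i^\top R_iz_i}\ge\frac{\theta^2}{8\lambda^2}.
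\end{align*}
Summing over $i$ gives $m\theta^2/(8\lambda^2)\le\tr R_0\le k/\lambda$.
\end{proof}

Let $W_0,\dots,W_{m-1}$ be the design matrices at the start of the $m$ iterations counted in \eqref{eq:m}. Let $W_m$ be the final design matrix and $\lambda$ its smallest eigenvalue. Since $\beta\le1$, the proposition applies with $\theta=\kappa\alpha$ and yields $\kappa^2\alpha^2(T/H-N_e^+)\le16k\lambda$. In the degenerate case $N_e<0$, the inequality $\log y\le y$ gives $-N_e\le b_\phi^{-2}\le\lambda/\alpha^2$. So in every case
\begin{align}
\label{eq:lambda}
\lambda\ge s_\star:=\frac{\kappa^2\alpha^2}{17k}\left(\frac TH-N_e\right).
\end{align}
By \eqref{eq:event}, the output has error at most $2b_w\sqrt{\ell/s_\star}$. Since $2\sqrt{17}<9$, this proves \eqref{eq:main}. The improvement \eqref{eq:printed} follows by applying Proposition~\ref{prop:ols} once more with $s=s_\star$; Appendix~\ref{app:long} gives the arithmetic. \hfill$\square$

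\section{Related Work}
\label{sec:related}

The closest work is that of Mania, Jordan, and Recht \cite{mjr}, whose proof is the only earlier one we know for this guarantee. The algorithm, the assumptions, and the division into uncertain and aligned measurements are theirs. Part~1 is their feasibility argument, and the one-step estimate in Part~2 is adapted from their tracking analysis. Our main change is Proposition~\ref{prop:growth}, which replaces their Proposition~3 and Lemma~2. It uses the fact that the aligned measurements also have small uncertainty, which is why no term involving $b_\phi$ is lost.

Later work on the model \eqref{eq:system} treats other algorithms or settings. Kakade et al.\ \cite{kakade} bound the regret of episodic control. Wagenmaker, Shi, and Jamieson \cite{wsj} design experiments for a given control task, with resets and Gaussian noise. Musavi et al.\ \cite{musavi} show that random inputs can suffice when the features are real-analytic.

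Our tools are all familiar. The trace of a shifted inverse, updated by Sherman--Morrison, is the barrier potential of Batson, Spielman, and Srivastava \cite{bss}. Their shift moves at each step, whereas ours is chosen once, in hindsight. The telescoping sum is also closely related to the case of exponent $2$ in the generalized elliptical potential lemma of Carpentier, Vernade, and Abbasi-Yadkori \cite{cva}. Proposition~\ref{prop:count} is the elliptical potential count from linear bandits (see \cite[Chapter~19]{ls} and \cite{kyj}), with constants fitted to $N_e$.

We claim no novelty for Proposition~\ref{prop:ols}. For $d=1$ it follows from the self-normalized bound of Abbasi-Yadkori, P\'al, and Szepesv\'ari \cite{aps}. The recursion for $Z_t$ goes back at least to Lai and Wei \cite{lw}, and Dani, Hayes, and Kakade \cite{dhk} used such a recursion to build confidence sets. Chen et al.\ \cite{cqrz} give a recent derivation of self-normalized bounds from online regression.

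\section{Discussion and Open Problems}
\label{sec:discussion}

Assumptions~\ref{as:control} and~\ref{as:reach} serve to produce one uncertain or aligned measurement per iteration. The rest of the proof applies to any exploration rule that does the same. We leave two questions open.
\begin{itemize}
\item Example~\ref{ex} shows that, for $d=H=1$, the dependence of \eqref{eq:main} on $k$ is sharp for this algorithm up to logarithms. Is the joint dependence on $k$ and $H$ optimal among all algorithms?
\item Apart from ensuring $V_{t_0}\succeq I$, Assumption~\ref{as:initial} enters only through the last implication in \eqref{eq:facts}. Can a different tracking rule do without it?
\end{itemize}

\appendix

\section{Proof of Proposition~\ref{prop:count}}
\label{app:count}

By \eqref{eq:det},
\begin{align*}
(1+3\beta/4)^n\le\det G_n\le(1+nb_\phi^2/k)^k.
\end{align*}
It remains to solve for $n$. We have $e^{4a/3}=(1+\beta/2)^{4/3}\le1+3\beta/4$ for $\beta\in[0,1]$, by convexity and a check of the endpoints. So $y=4an/(3k)$ satisfies $e^y\le1+nb_\phi^2/k\le1+yb_\phi^2/a$. By Jensen's inequality,
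\begin{align*}
\frac{b_\phi^2}{a}\ge\frac{e^y-1}{y}\ge\int_{1/2}^1e^{y\xi}\,d\xi\ge\frac12e^{3y/4}=\frac12e^{an/k}.
\end{align*}
Hence $n\le(k/a)\log(2b_\phi^2/a)\le N_e/2$. \hfill$\square$

\section{Refinement for Long Trajectories}
\label{app:long}

We prove \eqref{eq:printed} under the additional conditions of Theorem~\ref{thm:main}. The number $s_\star$ in \eqref{eq:lambda} is deterministic. So, with probability at least $1-\delta$, both \eqref{eq:event} and the conclusion of Proposition~\ref{prop:ols} for $s=s_\star$ hold. At the final time $t\le3T$ we then have $V_t\succeq s_\star I$. The condition $T\ge2HN_e$ gives $ks_\star\ge\kappa^2\alpha^2T/(34H)$, so the bracket in Proposition~\ref{prop:ols} is at most
\begin{align*}
k\log\frac{c_6Hb_\phi^2}{\alpha^2}+2\log\frac2\delta\le\log(b_\phi^2T)\le\frac\ell k.
\end{align*}
Therefore
\begin{align*}
\norm{\Ahat-\Astar}^2\le\frac{2b_w^2\ell}{ks_\star}=\frac{34\,b_w^2\,\ell}{\kappa^2\alpha^2(T/H-N_e)},
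\end{align*}
which implies \eqref{eq:printed}. \hfill$\square$

\end{document}
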